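# Weighted Joint Scoring Rules: A Third Predictor and Randomization Can Approximately Replace Zero-Sum Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor paid for accuracy gains by steering decisions toward actions with foreseeable results. Hudson (2025) removes this incentive through zero-sum competition, and argues that such competition is necessary. We determine how much competition is needed when the principal may randomize and accepts an arbitrarily small error.

Each of $n\ge2$ agents knows the true conditional distributions and receives a continuous strictly proper score, minus $\lambda$ times the average score of the others. There are at least three actions, and the principal draws and announces a decision rule before the agents report. We ask when, with high probability over this draw, all equilibria can be made nearly honest about every action and nearly faithful to any continuous choice rule. With two agents, only the zero-sum weight $\lambda=1$ works. With three or more, every weight works except the one that pays all agents identically. In particular, three agents who care only about their own accuracy suffice. With $6k-3$ such agents and $k$ outcomes, the public draw is unnecessary.

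## 1 Introduction

An AI system that forecasts the consequences of several actions also influences which of them is taken, and hence which forecast is checked. This is a form of performative prediction (Perdomo et al. 2020). Under an ordinary proper scoring rule, the system can profit by disparaging a good but uncertain action so that a worse and more predictable one is chosen (Othman and Sandholm 2010).

Hudson (2025) solves this problem by subtracting from each agent's score the average score of the others. That paper also states a uniqueness theorem, and draws the lesson that honest incentives require deliberately installing a zero-sum objective. This would be discouraging for a principal who consults models trained by someone else, since that principal controls how predictions are used but not how they are scored.

The uniqueness theorem concerns exact guarantees from symmetric mechanisms. We ask what remains of its lesson when the principal can use any randomized decision rule and tolerates a small error.

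### 1.1 Our Contribution

We study the scoring rules obtained by varying the weight $\lambda$ on the other agents' average score. They include zero-sum scoring, individual scoring, and a fully shared score. For continuous base scores and at least three actions, Theorem 1 identifies exactly which weights let the principal approximate every continuous choice rule, with nearly honest predictions, using a publicly drawn decision rule.

| | Zero-sum, $\lambda=1$ | Shared, $\lambda=1-n$ | Every other $\lambda$ |
|---|---|---|---|
| $n=2$ | possible | impossible | impossible |
| $n\ge3$ | possible | impossible | **possible** |

Within this family, zero-sum scoring is robustly necessary for two agents and unnecessary for three. Our construction adds no payments or messages, and the number of agents does not grow as the error shrinks. It induces the agents to round their predictions in slightly different ways. Their rounding errors create a small conflict of interest, which the decision rule then uses to discipline them.

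### 1.2 Related Work

Earlier solutions redesign the score. Chen et al. (2014) randomize over all actions and reweight by the inverse probability of the chosen one. Oesterheld and Conitzer (2020) tie payment to the principal's utility. Hudson (2025), and the recent extension to decision-relevant predictions by Hudson, Sosis, and Petrov (2026), pay differences of scores. Oesterheld et al. (2023) bound the distortion under ordinary proper scores in terms of a predictor's influence, which helps when that influence is small. We take the score as given and design only the decision rule.

Our construction builds on virtual implementation. From Abreu and Matsushima (1992) we take three devices: splitting a decision into many small votes, penalizing the first false vote, and eliciting preferences with a small lottery. Their theorem assumes that agents can be punished individually. Matsushima (2008) combines their method with a preference for honesty and small fines. The idea of obtaining individual punishments from pairwise different utilities appears in Abreu, Dutta, and Smith (1994).

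These results do not apply directly here. Our principal has no fines and cannot dictate predictions, and honest agents rank all lotteries over actions identically. Identical preferences are a known obstacle to this kind of implementation (Kunimoto and Serrano 2011). Our two-agent lower bound uses the crossing of equilibria familiar from Moore and Repullo (1990) and Dutta and Sen (1991).

## 2 Background and Definitions

Let $\mathcal A=\{1,\dots,m\}$, with $m\ge2$, be the actions, and let $\mathcal O$ be a set of $k$ outcomes. Predictions and true distributions lie in a compact convex set $P\subseteq\Delta(\mathcal O)$ with more than one point. Write $Q=P^{\mathcal A}$. The *state* $q\in Q$ gives the distribution $q_a$ following each action. It is known to all $n\ge2$ agents but not to the principal.

Agents simultaneously report $p_i\in Q$, and a *decision rule* $D:Q^n\to\Delta(\mathcal A)$ selects the action. The profile where everyone reports $q$ is $\mathbf q$. On predictions, $\|\cdot\|$ is the maximum norm.

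The base score $s(x,o)$ is continuous in $x\in P$. Write $s(x,y)=\sum_o y_o\,s(x,o)$ and $G(y)=s(y,y)$. We assume $s$ is *strictly proper*, meaning that $s(x,y)<G(y)$ for $x\ne y$. This makes $G$ strictly convex. Examples are the Brier score on $\Delta(\mathcal O)$, and the log score when probabilities are bounded away from zero.

The joint scoring rule with *weight* $\lambda\in\mathbb R$ is
$$S_i(a,p,q)=s(p_{i,a},q_a)-\frac{\lambda}{n-1}\sum_{j\ne i}s(p_{j,a},q_a).$$
Agent $i$ maximizes $\sum_aD_a(p)S_i(a,p,q)$. We rescale $s$ to take values in $[0,1/(1+|\lambda|)]$, so that $|S_i|\le1$.

A distribution over report profiles is a *$\gamma$-equilibrium* if no agent gains more than $\gamma$ in expectation by applying a measurable map to their own report. These are the approximate correlated equilibria, and they include all pure and mixed Nash equilibria. Continuous games on compact metric strategy spaces have mixed Nash equilibria (Glicksberg 1952), so equilibria exist whenever $D$ is continuous.

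A *target* is a continuous map $F:Q\to\Delta(\mathcal A)$ describing what an informed principal would do. The main example is a softmax over expected utilities, whose regret can be made uniformly as small as desired. With $\mathrm{TV}$ denoting total variation distance, the *error* of a profile is
$$\mathrm{err}(p,q)=\max\Big\{\mathrm{TV}\big(D(p),F(q)\big),\ \max_i\|p_i-q\|\Big\}.$$
This counts dishonesty about untaken actions as well as the chosen one.

A decision rule is *$\epsilon$-proper on $Q'\subseteq Q$* if it is continuous and there is a $\gamma>0$ such that, for all $q\in Q'$:

1. every $\gamma$-equilibrium has expected error at most $\epsilon$;
2. the honest profile $\mathbf q$ has error at most $\epsilon$.

A target is *attainable* if, for every $\epsilon>0$, there is a lottery over finitely many decision rules such that, at each state, the drawn rule is $\epsilon$-proper with probability at least $1-\epsilon$. The principal announces the drawn rule before the agents report.

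## 3 Theoretical Results

Our main result classifies the weights. Proofs not given in this section appear in Appendix A.

**Theorem 1.** *Let $m\ge3$. Every target is attainable if and only if either $n=2$ and $\lambda=1$, or $n\ge3$ and $\lambda\ne1-n$.*

### 3.1 Three or More Agents

The positive direction comes with a version for a principal who has a prior, and who then needs no public draw.

**Theorem 2.** *Let $m\ge3$, $n\ge3$ and $\lambda\ne1-n$. For every target, every $\epsilon>0$ and every prior on $Q$, some decision rule is $\epsilon$-proper on a set of prior probability greater than $1-\epsilon$. Moreover, every target is attainable.*

To see the difficulty, take three individually scored agents and let the principal follow the majority. Honesty is an equilibrium, but all three agents would prefer a lie that selects the most predictable action. Punishing a liar with an unpredictable action hurts the honest agents just as much.

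We instead give each agent a different fine grid of predictions. Ordinarily, a prediction is read as a collection of votes for the actions it supports. An agent who rounds to their grid may vote however they like, with the votes encoded in still smaller changes to the prediction. Rounding is then a cheaper way to influence the decision than a substantial lie, so predictions stay close to the truth.

Agents who use this freedom make different rounding errors, and so no longer rank lotteries identically. The principal can then shift a little probability in a direction that helps one and hurts another. Awarding this shift to whichever agent votes sincerely for longer unravels any insincere majority.

Any fixed grids may have exceptional states where two agents' preferences still coincide. The public draw makes it unlikely that a given state is exceptional. With more agents, we can instead ensure that no state aligns a majority.

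**Theorem 3.** *Let $m\ge3$, $\lambda=0$ and $n\ge6k-3$. For every target and every $\epsilon>0$, a single decision rule is $\epsilon$-proper on all of $Q$.*

For a binary outcome, nine predictors maximizing their own Brier scores therefore suffice, for every $m\ge3$ and every $\epsilon>0$.

### 3.2 Lower Bounds

Our lower bounds hold for ordinary expected utility maximizers. Given $u\in[0,1]^{\mathcal O}$, the *loss* of a profile is its regret plus its inaccuracy:
$$\Big(\max_a u\cdot q_a-\sum_aD_a(p)\,u\cdot q_a\Big)+\max_i\|p_i-q\|.$$

Let $H=(1-\lambda)G$, the expected score when everyone is honest. We say that $u$ *conflicts* with the scoring rule if some $x,z\in P$ satisfy $u\cdot x<u\cdot z$ and $H(x)>H(z)$.

Conflict is typical. If $P=\Delta(\mathcal O)$ and $s$ is symmetric in the outcomes, then $G$ is uniquely minimized at the uniform distribution. Comparing it with the worst outcome when $\lambda<1$, or the best when $\lambda>1$, shows that every nonconstant $u$ conflicts with every weight $\lambda\ne1$.

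Let $J(x,z)=G(x)+G(z)-s(x,z)-s(z,x)\ge0$. This is the combined cost of reporting each of two distributions when the other is true.

**Lemma 4.** *If $u$ conflicts with the scoring rule, there are $x,y,z\in P$ with $u\cdot x<u\cdot y<u\cdot z$ and*
$$\min\{H(x),H(y)\}>H(z)+(1+|\lambda|)J(x,z).$$

**Theorem 5.** *Let $n=2$, and let $u$ conflict with the scoring rule. There are $c>0$ and states $q,q'$ such that, under every measurable decision rule, any mixed Nash equilibrium at $q$ and any at $q'$ have expected losses summing to at least $c$.*

Even a principal who can select the equilibrium is bound by this result. We include the proof here because it shows why a third agent matters: when two agents disagree, the principal cannot deter both possible liars at once.

*Proof.* Take $x,z$ from Lemma 4 and put $\Delta=H(x)-H(z)-J(x,z)>0$. Let $q$ assign $z$ to action 1 and $x$ to the others. Let $q'$ assign $z$ to action 2 and $x$ to the others.

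Consider the profile $(q,q')$, in which agent 1 reports $q$ and agent 2 reports $q'$. For every action $a$,
$$S_2(a,(q,q'),q)+S_1(a,(q,q'),q')\ge2H(z)+\Delta. \tag{1}$$
Indeed, the left side is $H(x)+H(z)-J(x,z)$ for $a\in\{1,2\}$, and $2H(x)$ otherwise.

By uniform continuity and boundedness, there is a $C>0$ such that moving each report by at most $d$ changes any $S_i$ by at most $\Delta/8+Cd$. Put $C'=(H(x)-H(z))/(u\cdot z-u\cdot x)$.

Let $(\pi_1,\pi_2)$ be an equilibrium at $q$, with expected regret $R$ and expected inaccuracy $I$. Define $(\pi_1',\pi_2')$, $R'$ and $I'$ likewise at $q'$. Agent 2's equilibrium score at $q$ and agent 1's at $q'$ sum to at most
$$2H(z)+C'(R+R')+\Delta/4+C(I+I').$$

Now let agent 2 deviate to $\pi_2'$ at $q$, and let agent 1 deviate to $\pi_1$ at $q'$. Both deviations produce reports distributed as $\pi_1\times\pi_2'$, and hence the same distribution over actions. By (1), the deviators' scores sum to at least
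$$2H(z)+\Delta-\Delta/4-2C(I+I').$$
Neither deviation is profitable, so $C'(R+R')+3C(I+I')\ge\Delta/2$. Take $c=\Delta/(2\max\{C',3C\})$. $\square$

Additional agents do not help when they all receive the same score.

**Theorem 6.** *Let $\lambda=1-n$, and let $u$ conflict with the scoring rule. There are $c>0$ and states $q,q'$ such that every continuous decision rule has pure Nash equilibria at these states whose losses sum to at least $c$.*

Finally, some error is unavoidable. Hudson's quasi-strict properness requires that honesty be an equilibrium and that every equilibrium select the best action. Under conflict, no decision rule achieves both, even if it is asymmetric or randomized.

**Theorem 7.** *Let $u$ conflict with the scoring rule, with any $n\ge2$. If $D$ chooses the best action with certainty at every unanimous report with a unique best action, then at some state it has a pure Nash equilibrium that chooses a suboptimal action with certainty.*

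## 4 Discussion

Within the weighted family, zero-sum competition is needed for exact guarantees and for approximate guarantees with two agents. With three agents and a randomizing principal, it is enough that the scores are not identical.

Our positive results establish existence. The decision rules are very sensitive to small changes in reports, and we give no rate for $\gamma$. Their equilibria may be mixed, and exact honesty need not be one of them. They also rely on the agents knowing the state and deviating individually. Zero-sum scoring remains much simpler where it is available.

Two questions remain open. One is whether Theorem 3 holds with three agents. The other is whether two non-competing agents suffice when accuracy is demanded only for the action taken.

## Appendix A: Proofs

### The Construction

Fix $m,n\ge3$, a target $F$, and $\epsilon\in(0,1)$. Put
$$r=\lceil n/2\rceil,\qquad L=\lceil8m/\epsilon\rceil,\qquad \mu=\epsilon/(12m).$$

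**Questions.** For $\ell=1,\dots,L$, choose a threshold $c_\ell$ in the middle half of the cell $[(\ell-1)/L,\ell/L]$. Write $F_{\le a}=\sum_{a'\le a}F_{a'}$, with $F_{\le0}=0$. The *admissible answers* to question $\ell$ at $x\in Q$ are
$$B_\ell(x)=\{a:F_{\le a-1}(x)\le c_\ell\le F_{\le a}(x)\}.$$
This correspondence is nonempty and has a closed graph.

Choose any $\delta\in(0,\epsilon/2]$ small enough that $\|x-q\|\le\delta$ implies $\mathrm{TV}(F(x),F(q))<1/(4L)$. Question $\ell$ is *clear at $q$* if $B_\ell(x)$ is the same singleton for all $x$ within $\delta$ of $q$. Its element is the *correct answer*.

Every cell contained in $[F_{\le a-1}(q),F_{\le a}(q)]$ gives a clear question with correct answer $a$, and there are at least $LF_a(q)-2$ such cells. Suppose $M$ averages $L$ lotteries, one per question, and each clear question contributes the point mass on its correct answer. Then $M_a\ge F_a(q)-2/L$ for all $a$, so
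$$\mathrm{TV}(M,F(q))\le2m/L\le\epsilon/4. \tag{2}$$

**Grids.** By compactness, continuity and strict properness, choose $\kappa\in(0,1]$ and then $\theta>0$ such that, for $x,y\in P$,
$$\|x-y\|\ge\delta\ \Rightarrow\ G(y)-s(x,y)\ge\kappa,\qquad \|x-y\|\le\theta\ \Rightarrow\ G(y)-s(x,y)\le\mu\kappa/3. \tag{3}$$
A *grid* is a finite subset of $Q$ that comes within $\theta$ of every point. Given grids $\Gamma_1,\dots,\Gamma_n$, a *label profile* is an element $g\in\prod_i(\Gamma_i\cup\{*\})$. Let $g[q]$ be the report profile obtained by replacing each $*$ with $q$.

**Directions.** Let $Z=\{w\in\mathbb R^m:\sum_aw_a=0\}$. A bar denotes orthogonal projection onto $Z$, and $|\cdot|$ is the Euclidean norm. Let $v_i=(S_i(a,p,q))_a$, so that $|v_i|\le\sqrt m$. Agent $i$ is *active* at $(p,q)$ if $\bar v_i\ne0$, and then has *direction* $e_i=\bar v_i/|\bar v_i|$. An inactive agent is indifferent among all lotteries.

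The grids *separate* $q$ if the following holds for every label profile $g$: among any $r$ agents whose labels are not $*$, two are active at $(g[q],q)$ and have different directions. Equivalently, for every such set of $r$ agents,
$$\max_{j,j'}\big|\,|\bar v_{j'}|\bar v_j-|\bar v_j|\bar v_{j'}\,\big|>0. \tag{4}$$
There are finitely many conditions (4), so separation is an open condition in the state and the grid points.

**Lemma 8.** *Let $Q'$ be a compact set of states separated by the grids. Suppose that $\lambda=0$, or that all questions are clear at every $q\in Q'$. Then some decision rule is $\epsilon$-proper on $Q'$.*

*Proof.* We first solve an auxiliary game with messages, and then encode those messages in predictions.

The quantities (4) are bounded away from zero on $Q'$, and $|\bar v_j|\le\sqrt m$. So there is an $\eta\in(0,1)$ such that the two directions in the definition of separation can always be chosen at least $14\eta$ apart. Set
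$$\rho=\frac{\mu\kappa}{18n^2m},\qquad \phi=\frac{\eta^2}{8n^2},\qquad K=\left\lceil\frac{2}{\rho\phi\eta^3}\right\rceil.$$

*The auxiliary game.* A strategy $t_i$ consists of:

- a prediction $p_i\in Q$ and a label $g_i\in\Gamma_i\cup\{*\}$;
- an answer in $B_\ell(p_i)$ to each question $\ell$;
- a vote in $\mathcal A$ on each ballot $(\ell,\tau)$, for $1\le\ell\le L$ and $1\le\tau\le K$;
- a table giving a unit vector $w_i(g)\in Z$ for each label profile $g$.

A vote on $(\ell,\tau)$ is *sincere* if it equals the agent's own answer to $\ell$. If $g_i=*$, all votes must be sincere. Otherwise the votes are unrestricted, but $p_i$ must equal $g_i$. The resulting strategy space $\Sigma_i$ is compact and metrizable.

A ballot's result is the point mass on an action that receives more than $n/2$ votes, or the uniform lottery if there is none. In particular, an action wins whenever fewer than $r$ agents vote against it. Let $M$ be the average of the $LK$ results.

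Let $T_{i\ell}$ be the first $\tau$ at which agent $i$ votes insincerely on question $\ell$, or $K+1$ if there is none. Write $w_i$ for the table entry at the submitted label profile. With $\chi(w)=\max\{|w|-4\eta,0\}\,w$, define
$$W=\frac1L\sum_\ell\Big[\sum_i\frac{T_{i\ell}}{K+1}w_i+\sum_{i<j}\operatorname{sign}(T_{i\ell}-T_{j\ell})\,\chi(w_i-w_j)\Big].$$
Since $\chi$ is odd, each pair term is symmetric in $i$ and $j$. The principal uses the lottery
$$X(t)=(1-2m\mu)M+2\mu\mathbf 1+\rho\Big(\sum_iw_i+\phi W\Big),$$
and agent $i$ receives $X\cdot v_i$. Payoffs are continuous in $t$ and $q$.

We have $|W|\le2n^2$. The last term of $X$ therefore lies in $Z$ and has norm at most $3n^2\rho\le\mu$. It follows that $X$ is a lottery with
$$X_a\ge\mu\text{ for all }a,\qquad \mathrm{TV}(X,M)\le3m\mu=\epsilon/4. \tag{5}$$

Fix $q\in Q'$ and an exact correlated equilibrium of this game. We repeatedly use the following fact. If a measurable change to an agent's strategy almost surely does not lower their payoff, then the event on which it raises their payoff has probability zero.

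*Step 1: Predictions are accurate.* Suppose $\|p_i-q\|>\delta$. Agent $i$ can change both prediction and label to a point of $\Gamma_i$ within $\theta$ of $q$, choose admissible answers, and keep the same votes and table. Then $M$ is unchanged, so $X$ moves by at most $6n^2\rho$. By (3) and (5), the gain is at least
$$\mu\kappa-\mu\kappa/3-6n^2\rho\sqrt m>0.$$
So almost surely all predictions are within $\delta$ of $q$, and all answers to clear questions are correct.

If all questions are clear, an agent with label $*$ can also replace their prediction by $q$ without changing $X$. This is strictly profitable unless the prediction was already $q$, so $p=g[q]$ almost surely.

Under either hypothesis of the lemma, then, $v_i$ is almost surely a known function of $t_i$ and $g$. For an agent whose label is not $*$, it equals its value at $(g[q],q)$.

*Step 2: Active agents reveal their directions.* Fix a label profile $g$. By Step 1, agent $i$ can compute the direction $e_i$ they would have at $g$. If it is defined and $|w_i(g)-e_i|>\eta$, let them replace that table entry by $e_i$. This has no effect at other label profiles. At $g$, it gains at least
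$$\rho|\bar v_i|\big(\tfrac12|w_i-e_i|^2-4n^2\phi\big)>0.$$
So almost surely every active agent has $|w_i-e_i|\le\eta$, and in particular $w_i\cdot e_i>0$.

For an active $i$ and any $j$, put $d=w_i-w_j$. Both table entries are unit vectors, so $d\cdot w_i=|d|^2/2$ and $d\cdot e_i\ge|d|(|d|/2-\eta)$. Hence
$$\chi(d)\cdot e_i\ge0\ \text{ always},\qquad \chi(d)\cdot e_i\ge\eta^3\ \text{ if }|d|\ge5\eta. \tag{6}$$

*Step 3: Insincere majorities unravel.* Fix a clear question $\ell$. We show by induction on $\tau\le K+1$ that almost surely every active agent has $T_{i\ell}\ge\tau$. This is trivial for $\tau=1$.

Assume it holds for some $\tau\le K$. Let agent $i$, whenever $T_{i\ell}=\tau$, make their vote on $(\ell,\tau)$ sincere. This increases $T_{i\ell}$ and changes no prediction, label or table. If $i$ is inactive, their payoff is unchanged. If $i$ is active, they gain strictly from their own term in $W$, and by (6) they lose nothing from the pair terms. The change is therefore strictly profitable if the ballot's result stays the same.

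Suppose instead that $i$ is active and the result changes. Then at least $r$ agents originally voted against the correct answer. By Step 1 these votes were insincere, so none of these agents has label $*$. By separation, two of them are active with directions at least $14\eta$ apart. One of the two, say $j$, has $|e_i-e_j|\ge7\eta$. Step 2 then gives $|w_i-w_j|\ge5\eta$.

The induction hypothesis gives $T_{j\ell}=\tau$, so the change raises $\operatorname{sign}(T_{i\ell}-T_{j\ell})$ from 0 to 1. Two lotteries are at Euclidean distance at most $\sqrt2$, so by (6) the net gain is at least
$$\frac{|\bar v_i|}{L}\Big(\rho\phi\eta^3-\frac{\sqrt2}{K}\Big)>0.$$
Thus the event that $i$ is active with $T_{i\ell}=\tau$ has probability zero, which completes the induction.

Only inactive agents now vote insincerely on clear questions. By separation there are fewer than $r$ of them, so the correct answer wins every such ballot. Combining (2), (5) and Step 1, almost surely
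$$\max\Big\{\mathrm{TV}(X(t),F(q)),\ \max_i\|p(t_i)-q\|\Big\}\le\epsilon/2, \tag{7}$$
where $p(t_i)$ denotes the prediction in $t_i$.

*Step 4: Encoding the messages.* Fix $\zeta\in(0,\delta]$. For each agent, choose finitely many strategies with label $*$ whose predictions come within $\zeta/2$ of every point of $Q$. The *default reading* of a report $x$ draws among these strategies $t_i$ with weights proportional to $\max\{\zeta-\|x-p(t_i)\|,0\}$. Extend these strategies to a finite $\zeta$-net $N_i$ of $\Sigma_i$.

Give each $t_i\in N_i$ a *code word* in $Q$ within $\zeta/2$ of $p(t_i)$. Since $Q$ has no isolated points, all code words of all agents can be distinct. Surround them with pairwise disjoint closed balls of positive radius less than $\zeta/2$.

Define $\psi_i:Q\to\Delta(N_i)$ to be the default reading outside agent $i$'s balls. Within the ball for $t_i$, mix the default reading with the point mass on $t_i$, whose weight falls linearly from 1 at the center to 0 at the ball's radius. Then $\psi_i$ is continuous and reads each code word as its strategy with certainty. Every strategy in the support of $\psi_i(x)$ has a prediction within $\zeta$ of $x$. Set
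$$D^\zeta(p)=\mathbb E\,X(t),\qquad t_i\sim\psi_i(p_i)\text{ independently}.$$
This is a continuous decision rule in the original model.

Any $q$ lies in at most one ball. At the honest profile, therefore, at most one agent is read as voting insincerely, and all predictions are read as within $\delta$ of $q$. Since $r\ge2$, (2) and (5) give $\mathrm{err}(\mathbf q,q)\le\epsilon/2$.

*Step 5: The encoding creates no bad equilibria.* We claim that $D^\zeta$ is $\epsilon$-proper on $Q'$, with $\gamma=\zeta$, for some $\zeta$. Otherwise there are $\zeta_h\to0$, states $q^h\in Q'$, and $\zeta_h$-equilibria $\pi^h$ of $D^{\zeta_h}$ at $q^h$ with expected error above $\epsilon$.

Let $\sigma^h$ be the law of $t$ when $p\sim\pi^h$ and each $t_i$ is then drawn independently from $\psi_i(p_i)$. By compactness, pass to a subsequence with $q^h\to q\in Q'$ and $\sigma^h\to\sigma$ weakly. Let $U_i(t)$ be the auxiliary payoff at $q$. By uniform continuity, agent $i$'s expected score under $\pi^h$ tends to $\int U_i\,d\sigma$.

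Fix $t^*\in\Sigma_i$ and a continuous $f:\Sigma_i\to[0,1]$. Consider the following deviation from $\pi^h$. Given $p_i$, agent $i$ privately samples $t_i\sim\psi_i(p_i)$. With probability $f(t_i)$ they report the code word of a net point within $\zeta_h$ of $t^*$. Otherwise they report the code word of $t_i$.

This is a mixture of measurable deviations, so it gains at most $\zeta_h$. The sampled $t_i$ and the readings of the other reports have joint law $\sigma^h$. Taking limits gives
$$\int f(t_i)\big[U_i(t^*,t_{-i})-U_i(t)\big]\,d\sigma\le0.$$
Since $f$ was arbitrary, the expected gain from $t^*$, conditional on $t_i$, is almost surely nonpositive. Apply this to a countable dense set of $t^*$ and use continuity. Almost every $t_i$ is then a best response to its conditional distribution, so $\sigma$ is a correlated equilibrium of the auxiliary game at $q$.

By convexity of total variation, the expected error of $\pi^h$ is at most $\zeta_h$ plus the $\sigma^h$-expectation of the left side of (7), evaluated at $q^h$. That expression is continuous in $(t,q)$, so (7) bounds the limit superior by $\epsilon/2$. This is a contradiction. $\square$

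### Choosing the Grids

For $x\in Q$, write $b(x,q)=(s(x_a,q_a))_a$. Null sets refer to Lebesgue measure on the affine hull of $P$ or $Q$. Fix finitely many balls of radius $\theta/2$, centered in $Q$, that cover $Q$. Choosing one point of $Q$ from each ball produces a grid.

**Lemma 9.** *For every $q\in Q$, nonzero $\nu\in\mathbb R^m$ and $c\in\mathbb R$, the set $\{x\in Q:\nu\cdot b(x,q)=c\}$ is null.*

*Proof.* Let $x\ne y$ be points of $P$, and let $x'=(1-\alpha)y+\alpha x$ with $0<\alpha<1$. Expanding $s(x',x')>s(x,x')$ gives
$$(1-\alpha)\big[s(x',y)-s(x,y)\big]>\alpha\big[s(x,x)-s(x',x)\big]>0.$$
So $s(\cdot,y)$ strictly decreases along every ray from $y$. Its level sets are closed and meet each ray at most once, so they are null. Now apply Fubini's theorem to a coordinate $a$ with $\nu_a\ne0$. $\square$

**Proof of Theorem 2.** Draw every point of every agent's grid independently and uniformly from the part of its ball in $Q$. We first show that a fixed $q$ is separated almost surely.

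Put $\beta=\lambda/(n-1)$, so that $\beta\ne-1$. Assign each agent either $*$ or the point from one specified ball. Consider two agents $i,j$ who are assigned grid points, and abbreviate $b_h=b(g[q]_h,q)$. Define
$$d=\bar b_j-\bar b_i,\qquad f=(1-\beta)\bar b_i-\beta\sum_{h\ne i,j}\bar b_h.$$
Then $\bar v_i=f-\beta d$ and $\bar v_j=f+d$. Condition on all points except $j$'s, which fixes $f$.

If $f\ne0$, choose a nonzero $\nu\in Z$ orthogonal to $f$, using $\dim Z\ge2$. By Lemma 9, $\nu\cdot d\ne0$ almost surely. Then $f$ and $d$ are linearly independent. Since $1+\beta\ne0$, so are $\bar v_i$ and $\bar v_j$.

By Lemma 9 applied to $i$'s point, $f=0$ has probability zero unless $\beta=1$. If $\beta=1$ and $f=0$, then $\bar v_j=-\bar v_i=d$, which is almost surely nonzero. In all cases both agents are almost surely active with different directions. There are finitely many assignments and $r\ge2$, so $q$ is separated almost surely.

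Now fix a prior. Choose the thresholds $c_\ell$ outside the countably many atoms of the random variables $F_{\le a}(q)$. For small $\xi>0$, the open set
$$E=\{q:|F_{\le a}(q)-c_\ell|>\xi\text{ for all }a,\ell\}$$
has prior probability above $1-\epsilon$. Choose $\delta$ small enough that all questions are clear on $E$, and then choose $\kappa$ and $\theta$ as in (3).

By Fubini's theorem, some realization of the grids separates almost every state under the prior. The separated states in $E$ form an open set of probability above $1-\epsilon$. This set contains the closure of an open set $E'$ that also has probability above $1-\epsilon$. Lemma 8 gives a rule that is $\epsilon$-proper on $E'$, proving the first claim.

For each such $E'$, the priors giving it probability above $1-\epsilon$ form a weakly open set. These sets cover the compact space of priors, so finitely many $E'_1,\dots,E'_N$ suffice.

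Consider the zero-sum game in which a maximizer chooses $h\le N$, a minimizer chooses $q$, and the payoff is $\mathbf 1[q\in E'_h]$. It has finitely many distinct columns. Against every mixture of columns, some row earns more than $1-\epsilon$. By the minimax theorem, a single lottery over rows earns more than $1-\epsilon$ against every $q$. Drawing the corresponding decision rules from this lottery proves attainability. $\square$

**Proof of Theorem 3.** Here $v_i=b(p_i,q)$ and $r\ge3k-1$. By Lemma 8, it suffices to find grids that separate every state.

Let $Z_3\subseteq Z$ be the two-dimensional subspace supported on actions 1, 2 and 3. Define
$$Y=\big\{(\nu_aq_{a,o})_{a\le3,\,o\in\mathcal O}:\ \nu\in Z_3\setminus\{0\},\ q\in Q\big\}.$$
Every element of $Y$ is nonzero and has coordinates summing to zero, so $\dim\operatorname{span}Y\le3k-1$. For $x\in Q$, define the linear functional
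$$\Lambda_x(y)=\sum_{a\le3}\sum_o s(x_a,o)\,y_{a,o}.$$
When $y$ comes from $(\nu,q)$, this equals $\nu\cdot b(x,q)$.

Choose the points of all the grids one at a time. For each collection $C$ of points already chosen, including the empty one, let
$$Y_C=\{y\in Y:\Lambda_x(y)=0\text{ for all }x\in C\}.$$
Whenever $Y_C$ is nonempty, fix an element $y_C$ of it. By Lemma 9, the next point $x$ can be chosen in its ball with $\Lambda_x(y_C)\ne0$ for all of these finitely many $C$.

Adding $x$ to $C$ therefore strictly lowers $\dim\operatorname{span}Y_C$ whenever $Y_C$ is nonempty. Since $0\notin Y$, the set $Y_C$ is empty for every collection of at least $3k-1$ grid points.

Now take any state $q$ and a collection $C$ of grid points belonging to $r$ different agents. If the vectors $\bar b(x,q)$, for $x\in C$, lay on one line through the origin, some nonzero $\nu\in Z_3$ would be orthogonal to them all. This would give an element of $Y_C$. So two of these vectors are linearly independent, and $q$ is separated. $\square$

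### Lower Bound Proofs

**Proof of Lemma 4.** Let $x_0,x_N$ witness the conflict, and divide the segment between them into $N$ equal steps $x_0,\dots,x_N$. Since
$$J(x,z)=\sum_o\big(s(z,o)-s(x,o)\big)(z_o-x_o),$$
telescoping gives $\sum_hJ(x_h,x_{h+1})=J(x_0,x_N)/N$. Meanwhile, the differences $H(x_h)-H(x_{h+1})$ sum to a positive number that does not depend on $N$.

For large $N$, some step $(x,z)$ therefore has $H(x)-H(z)>(1+|\lambda|)J(x,z)$. Utility strictly increases along the segment. By continuity of $H$, we can take $y$ strictly between $x$ and $z$ and close enough to $x$. $\square$

For the next two proofs, take $x,y,z$ from Lemma 4 and set $q=(y,x,\dots,x)$ and $q'=(y,z,\dots,z)$. Action 1 is uniquely best at $q$ and suboptimal at $q'$.

**Proof of Theorem 6.** All agents have the same continuous payoff $U$. Let $p$ maximize $U(\cdot,q)$ and let $p'$ maximize $U(\cdot,q')$. These are pure Nash equilibria at their respective states.

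Suppose their losses sum to less than $c$, and let $o(1)$ denote quantities that vanish with $c$ uniformly over decision rules. Then $D_1(p)=1-o(1)$, and every $p_{i,1}$ is within $c$ of $y$. It follows that $U(p,q')=H(y)+o(1)$.

Similarly, $D_1(p')=o(1)$, and every $p'_i$ is within $c$ of $q'$. It follows that $U(p',q')=H(z)+o(1)$. Since $H(y)>H(z)$, this contradicts the choice of $p'$ once $c$ is small enough. $\square$

**Proof of Theorem 7.** By assumption, $D(\mathbf q)$ chooses action 1 with certainty. Suppose the agents report $\mathbf q$ when the state is $q'$. Each receives $H(y)$.

A lone deviator receives at most $H(y)$ if action 1 is taken. Since $0\le G(z)-s(x,z)\le J(x,z)$, any other action gives them at most
$$G(z)-\lambda s(x,z)\le H(z)+|\lambda|J(x,z)<H(y).$$
So $\mathbf q$ is an equilibrium at $q'$, where action 1 is suboptimal. $\square$

### The Classification

**Proof of Theorem 1.** Theorem 2 covers $n\ge3$ with $\lambda\ne1-n$.

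For $n=2$ and $\lambda=1$, we use Hudson's observation that honesty guarantees a nonnegative zero-sum score. Let $D$ follow $F(p_1)$ with probability $1-\epsilon/2$ and choose uniformly otherwise. The two agents' scores sum to zero, and neither gains more than $\gamma$ by switching to honesty. Every $\gamma$-equilibrium therefore satisfies
$$\frac{\epsilon}{2m}\,\mathbb E\sum_{i,a}\big[G(q_a)-s(p_{i,a},q_a)\big]\le2\gamma.$$
By compactness and strict properness, the reports converge to $q$ in probability as $\gamma\to0$, uniformly over states and equilibria. Since $F$ is uniformly continuous, $D$ is $\epsilon$-proper on $Q$.

In the remaining cases $\lambda\ne1$, so $H$ is nonconstant. Choose $x,z$ with $H(x)>H(z)$, and choose $u\in[0,1]^{\mathcal O}$ with $u\cdot x<u\cdot z$. Theorem 5 or Theorem 6 then supplies a constant $c$ and two states.

Take $\epsilon<\min\{c/6,1/2\}$, and let $F$ be a softmax over expected utilities with regret at most $\epsilon$ at every state. If $F$ were attainable, some rule in its lottery would be $\epsilon$-proper at both states. This rule has Nash equilibria at both, and each has expected loss at most $3\epsilon$. Their losses would sum to less than $c$, a contradiction. $\square$
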